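# Schwarz method for strongly nonlinear scalar obstacle problems without a potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the multiplicative Schwarz method for scalar two-obstacle problems in $W_0^{1,s}(\Omega)$, governed by an operator $-\operatorname{div}A(x,\nabla v)$ which need not be the derivative of a functional. The field $A$ is uniformly monotone with an exponent $p$ and cocoercive with a smoothness exponent $q\le p$. The subdomains can be treated in any order and can change during the iteration, provided that the overlap stays bounded from below. After $n$ sweeps, the error in $L^s$ is $O(n^{-(q-1)/(p-q)})$ if $p>q$, and geometrically small if $p=q$. The same holds in $L^\infty$ if the initial error is bounded and the gradient of the solution satisfies an integrability condition, which is automatic for operators of $s$-Laplace type in the plane. In both norms the exponent is optimal. Under an angle condition on $A$, and for sweeps of bounded length, we also improve the exponent of Badea's estimate in $W^{1,s}$. An example shows that the method can diverge for systems.

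**Keywords:** domain decomposition, Schwarz method, monotone operators, obstacle problems, maximum norm

**AMS subject classification:** 65N55, 65K15, 35J87

## 1 Introduction

The convergence rate of Schwarz methods for strongly nonlinear problems is usually obtained from the decrease of a convex functional $F$. Suppose that $F'$ is uniformly monotone with exponent $p$ and Hölder continuous with exponent $q-1$, and for $p>q$ write
$$\gamma=\frac{q-1}{p-q}.$$
Unconstrained minimization was studied by Tai and Xu [17]. Badea [2, Theorem 3.1] (see also [3]) treated the cyclic multiplicative method on a convex set. He proved geometric convergence for $p=q$, and $F(u^n)-F(u)=O(n^{-\gamma})$ for $p>q$, which gives $\|u^n-u\|=O(n^{-\gamma/p})$. Park [15] obtained the energy rate $O(n^{-p\gamma})$ for the additive method, and Jiang, Park and Xu [10] obtained it in expectation for a random order. Lee and Park [12] proved asymptotic linear convergence of the additive method for the discrete $s$-Laplacian when the gradient of the solution does not vanish. Park [16] recently found the exact contraction factor of the multiplicative method for composite quadratic functionals. All these results use a potential.

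Less is known when there is no potential. For strongly monotone and Lipschitz continuous operators, Schwarz methods have been combined with Newton or Richardson iterations [4], [6]. Order properties were used by Lions [13], Lui [14], and Zeng and Zhou [18] to prove monotone or geometric convergence. They also enter the recent bounds for relaxation of the $p$-Laplacian on finite graphs [1], [7]. We know of no convergence rate for the multiplicative Schwarz method in Sobolev spaces when $p>q$ and the operator is not a derivative.

Our goal is to remove the potential and the cyclic order from the error estimate of [2], and to strengthen its conclusion, for the scalar obstacle problems considered in Sections 4 and 6 of that paper. Under Assumptions 2.1 and 2.2 below, and for $p>q$, the error after $n$ sweeps is

- $O(n^{-\gamma})$ in $L^s$, in every dimension and from every initial guess (Theorem 3.1);
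- $O(n^{-\gamma})$ in $L^\infty$, if the initial error is bounded and $\nabla u\in L^r$ for some $r\ge s$ with $r>d(p-q)/p$ (Theorem 4.1);
- $O(n^{-q\gamma/p})$ in $W^{1,s}$, if the operator satisfies an angle condition and the sweeps have bounded length (Theorem 4.2).

For $p=q$ all three rates are geometric. The first two are optimal, and their constants do not depend on the number, shape or order of the subdomains. To our knowledge, they are new even for the $s$-Laplacian.

The third exponent is $q$ times the one given by [2]. It remains below the exponent known for the additive method with a potential, and we do not claim that it is optimal. Our results concern the one-level method in Sobolev spaces, and do not cover finite element or coarse spaces. They cannot be extended to the abstract setting of [2], because without a potential the method can diverge for a system of two linear equations.

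In Section 2 we bound the error by a decreasing sequence of supersolutions. This is the classical idea of Poincaré's balayage, and the tools come from nonlinear potential theory [9]. The new step is in Section 3. We add increasing constants to many successive terms of this sequence, take their maximum, and bound the flux of the least supersolution above it. This bound replaces the decrease of the functional. Section 4 treats the stronger norms, and Section 5 contains the examples.

## 2 General comparison result

Let $\Omega\subset\mathbf R^d$ be open and bounded, $1<s<\infty$, and $V=W_0^{1,s}(\Omega)$. We write $\|\cdot\|_{0,s}$ for the norm of $L^s(\Omega)$, $|v|_{1,s}=\|\nabla v\|_{0,s}$, and $s'=s/(s-1)$. For an open set $\omega\subset\Omega$, let $V(\omega)\subset V$ be the space $W_0^{1,s}(\omega)$ extended by zero. We use without further mention that $\psi\in W^{1,s}(\Omega)$ lies in $V(\omega)$ whenever $0\le\psi\le v$ for some $v\in V(\omega)$ (see [9, Chapter 1]).

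Let $a,b$ be measurable functions, possibly infinite, such that
$$K=\{v\in V:\ a\le v\le b\ \text{a.e.}\}$$
is not empty. Let $f\in V'$, and let $A:\Omega\times\mathbf R^d\to\mathbf R^d$ be a Carathéodory function with $|A(\cdot,0)|\in L^{s'}(\Omega)$. We usually omit the variable $x$. With $\langle Tv,w\rangle=\int_\Omega A(\nabla v)\cdot\nabla w-\langle f,w\rangle$, our problem is
$$u\in K:\quad\langle Tu,v-u\rangle\ge0\quad\text{for any }v\in K.\tag{2.1}$$

**Assumption 2.1.** *There are $\alpha,\beta>0$ and exponents $1<q\le\min(s,2)$, $\max(s,2)\le p<\infty$, such that, for a.e. $x$ and all $\xi,\eta\in\mathbf R^d$,*
$$G(\xi,\eta)\ge\alpha R^{s-p}|\xi-\eta|^p,\qquad|A(\xi)-A(\eta)|^q\le\beta R^{s-q}G(\xi,\eta)^{q-1},\tag{2.2}$$
*where $G(\xi,\eta)=(A(\xi)-A(\eta))\cdot(\xi-\eta)$ and $R=1+|\xi|+|\eta|$.*

The second inequality is a cocoercivity condition. It implies
$$|A(\xi)-A(\eta)|\le\beta R^{s-q}|\xi-\eta|^{q-1},\tag{2.3}$$
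so $p$ and $q$ have the same meaning as in [2]. The operator $T$ is continuous, strictly monotone and coercive. Hence (2.1) and the variational inequalities below have unique solutions [11, Chapter III].

**Remark 2.1.** If $A$ is the gradient of a convex function, then (2.3) conversely implies the second inequality in (2.2), with another constant. Indeed, convexity and (2.3) give $(A(\xi)-A(\eta))\cdot h\le G+CR^{s-q}|h|^q$ for $|h|\le\beta^{1/q}R$. It suffices to take $h$ in the direction of $A(\xi)-A(\eta)$, with $|h|^q=GR^{q-s}$.

We say that $A$ is *of $s$-Laplace type* if, for some $\alpha_0,\beta_0>0$ and all $\xi\ne\eta$,
$$G(\xi,\eta)\ge\alpha_0(|\xi|+|\eta|)^{s-2}|\xi-\eta|^2,\qquad|A(\xi)-A(\eta)|\le\beta_0(|\xi|+|\eta|)^{s-2}|\xi-\eta|.\tag{2.4}$$
Such a field satisfies Assumption 2.1 with $p=\max(s,2)$ and $q=\min(s,2)$, whether or not it is a gradient.

Given open subsets $\omega_1,\omega_2,\dots$ of $\Omega$, we study the following method.

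**Algorithm 2.1.** *Choose $u^0\in K$. For $t=1,2,\dots$, put $K_t=K\cap(u^{t-1}+V(\omega_t))$ and find*
$$u^t\in K_t:\quad\langle Tu^t,v-u^t\rangle\ge0\quad\text{for any }v\in K_t.\tag{2.5}$$

**Assumption 2.2.** *There are $0<\delta\le1$ and integers $0=t_0<t_1<\cdots$ with the following property. For any $n\ge1$ and $x\in\Omega$, the set $\{x'\in\Omega:|x'-x|<\delta\}$ is contained in some $\omega_t$ with $t_{n-1}<t\le t_n$.*

The steps $t_{n-1}<t\le t_n$ form the $n$th *sweep*. The method of [2, Section 4] is the case in which $T=F'$ and $\omega_t$ runs cyclically through $m$ overlapping subdomains, so that $t_n=mn$.

Unless otherwise stated, positive constants $C,c$ depend only on $d,s,p,q,\alpha,\beta,|\Omega|$ and an upper bound for $|u|_{1,s}+|u^0|_{1,s}$.

We write $e^t=u^t-u$, $g=1+2|\nabla u|$, and
$$B(\xi)=A(\nabla u+\xi)-A(\nabla u),\qquad\Gamma(\xi,\eta)=(B(\xi)-B(\eta))\cdot(\xi-\eta),\qquad\Gamma(\xi)=\Gamma(\xi,0),$$
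$$\langle\mathcal Bv,w\rangle=\int_\Omega B(\nabla v)\cdot\nabla w,\qquad\mathcal G(v)=\int_\Omega\Gamma(\nabla v).$$
Since $q\le s\le p$, the field $B$ satisfies (2.2) with $R=g+|\xi|+|\eta|$.

**Lemma 2.1.** *For $\xi,\eta\in\mathbf R^d$, $\tau\ge0$ and $v\in V$,*
$$\tau|B(\xi)-B(\eta)|\le\tfrac14\Gamma(\xi,\eta)+C\left[(g+|\eta|)^{s-q}\tau^q+\tau^s\right],\tag{2.6}$$
$$|\xi|\le C\left[\Gamma(\xi)^{1/s}+\Gamma(\xi)^{1/p}g^{1-s/p}\right]\le C\left[\Gamma(\xi)^{1/s}+g\right],\tag{2.7}$$
$$|v|_{1,s}\le C\left[\mathcal G(v)^{1/s}+\mathcal G(v)^{1/p}\right].\tag{2.8}$$

*Proof.* If $|\xi-\eta|\le g+2|\eta|$, then $R\le4(g+|\eta|)$, and (2.6) follows from (2.2) and Young's inequality. Otherwise $R\le2|\xi-\eta|$. Then (2.2) gives first $R^s\le C\Gamma(\xi,\eta)$ and next $|B(\xi)-B(\eta)|\le C\Gamma(\xi,\eta)^{1/s'}$, and Young's inequality applies again.

We get (2.7) from the first inequality in (2.2), treating $|\xi|\ge g$ and $|\xi|<g$ separately. Hölder's inequality then gives (2.8). □

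A function $z\in W^{1,s}(\Omega)$ is a *subsolution* in $\omega$ if $\langle\mathcal Bz,\psi\rangle\le0$ for all $0\le\psi\in V(\omega)$, and a *supersolution* if the opposite inequality holds. Both properties are preserved when a constant is added. For $y\in V$, let $H_\omega y$ be the element of $y+V(\omega)$ which has both properties in $\omega$.

The first three assertions of the next lemma are standard. We prove them because $B$ does not satisfy the structure conditions of [9].

**Lemma 2.2.**

*(i) If $z$ is a subsolution and $y$ a supersolution in $\omega$, and $(z-y)^+\in V(\omega)$, then $z\le y$.*

*(ii) The maximum of two subsolutions in $\omega$ is a subsolution in $\omega$. The minimum of two supersolutions is a supersolution.*

*(iii) If $y\in V$ is a supersolution in $\Omega$, then so is $H_\omega y$, and $0\le H_\omega y\le y$.*

*(iv) For $t\ge1$, the function $(e^t)^+$ is a subsolution in $\omega_t$.*

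*Proof.* Testing with $(z-y)^+$ gives $\int_{\{z>y\}}\Gamma(\nabla z,\nabla y)\le0$, which proves (i).

Take $z_1,z_2\in W^{1,s}(\Omega)$ and $0\le\psi\in V$, and put $\psi_\varepsilon=\min(\psi,(z_1-z_2)^+/\varepsilon)$. By monotonicity,
$$\langle\mathcal Bz_1-\mathcal Bz_2,\psi_\varepsilon\rangle\ge\int_{\{z_1-z_2>\varepsilon\psi\}}(B(\nabla z_1)-B(\nabla z_2))\cdot\nabla\psi.$$
As $\varepsilon\downarrow0$, the right side tends to the integral over $\{z_1>z_2\}$. Therefore
$$\langle\mathcal B\max(z_1,z_2),\psi\rangle\le\liminf_{\varepsilon\downarrow0}\left[\langle\mathcal Bz_1,\psi_\varepsilon\rangle+\langle\mathcal Bz_2,\psi-\psi_\varepsilon\rangle\right],\tag{2.9}$$
$$\langle\mathcal B\min(z_1,z_2),\psi\rangle\ge\limsup_{\varepsilon\downarrow0}\left[\langle\mathcal Bz_1,\psi-\psi_\varepsilon\rangle+\langle\mathcal Bz_2,\psi_\varepsilon\rangle\right].\tag{2.10}$$
This proves (ii).

In (iii), we have $H_\omega y\le y$ by (i). With $z_1=y$ and $z_2=H_\omega y$ we get $\psi_\varepsilon\in V(\omega)$, so (2.10) shows that $H_\omega y$ is a supersolution in $\Omega$. It is nonnegative by (i).

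For (iv), take $z_1=e^t$, $z_2=0$ and $\psi\in V(\omega_t)$. Then $u^t-\varepsilon\psi_\varepsilon\in K_t$ and $u+\varepsilon\psi_\varepsilon\in K$. By (2.1) and (2.5), $\langle\mathcal Be^t,\psi_\varepsilon\rangle=\langle Tu^t-Tu,\psi_\varepsilon\rangle\le0$, and we apply (2.9). □

For $0\le\Psi\in V$, let $Y=P\Psi\in V$ solve the obstacle problem
$$Y\ge\Psi,\qquad\langle\mathcal BY,v-Y\rangle\ge0\quad\text{for any }v\in V,\ v\ge\Psi.$$
Then $Y$ is a supersolution in $\Omega$, and the choice $v=\Psi$ gives
$$\langle\mathcal BY,Y-\Psi\rangle=0.\tag{2.11}$$
The choice $v=\min(Y,y)$ shows, as in (i), that $Y\le y$ for every supersolution $y\ge\Psi$ in $\Omega$.

Now fix a maximal $\delta/4$-separated set of points $x_1,\dots,x_J$ in $\Omega$, and put
$$D_j=\{x\in\Omega:|x-x_j|<\delta\},\qquad L=2/\delta,\qquad\phi_j(x)=\min\left(1,\left(\tfrac32-L|x-x_j|\right)^+\right).$$
Then $|\nabla\phi_j|\le L$, $\max_j\phi_j=1$ in $\Omega$, and every point lies in at most $9^d$ sets $D_j$. Since $\phi_j=0$ for $|x-x_j|\ge3\delta/4$, a function of $V$ which vanishes where $\phi_j=0$ belongs to $V(D_j)$.

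We define
$$y^0=P\big((e^0)^+\big),\qquad y_j^n=H_{D_j}y^n,\qquad y^{n+1}=\min_jy_j^n.$$
By Lemma 2.2, these functions are supersolutions in $\Omega$, and
$$0\le y^{n+1}\le y_j^n\le y^n.\tag{2.12}$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, we have $e^t\le y^n$ for all $t\ge t_n$. Moreover, any supersolution $Y\in V$ in $\Omega$ with $Y\le y^0$ satisfies*
$$\mathcal G(Y)+|Y|_{1,s}\le C.\tag{2.13}$$

*Proof.* Let $0\le y\in V$ be a supersolution in $\Omega$ with $e^{t-1}\le y$. Then
$$((e^t)^+-y)^+\le(e^t-e^{t-1})^+\in V(\omega_t),$$
so $e^t\le y$ by Lemma 2.2(i) and (iv). Thus such a bound persists at all later steps. If also $D_j\subset\omega_t$, then $((e^t)^+-H_{D_j}y)^+\le y-H_{D_j}y\in V(D_j)$, and hence $e^t\le H_{D_j}y$. Each sweep contains such a step for each $j$, so the first assertion follows by induction.

By (2.6) with $\eta=0$, the inequality $\mathcal G(Y)\le\langle\mathcal BY,v\rangle$ implies $\mathcal G(Y)\le C(1+|v|_{1,s}^s)$. We use this, together with (2.8), first for $Y=y^0$ and $v=(e^0)^+$, and then for a supersolution $Y\le y^0$ and $v=y^0$. □

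Changing the signs of the unknown and the data, and replacing $A(\xi)$ by $-A(-\xi)$, gives a sequence $\tilde y^n$ with the same properties which bounds $-e^t$. Consequently,
$$|u^t-u|\le y^n+\tilde y^n\quad\text{for }t\ge t_n,\tag{2.14}$$
and it suffices to estimate $y^n$.

## 3 Error estimate

The first lemma bounds the flux of $P\Psi$ when $\Psi$ is assembled from perturbed local subsolutions. It is in the spirit of the Lewy–Stampacchia inequality, but $\mathcal B\Psi$ need not be a measure.

**Lemma 3.1.** *For $i$ in a finite set, let $z_i$ be a subsolution in an open set $U_i\subset\Omega$, let $\zeta_i\in W^{1,s}(\Omega)$ and $\Delta_i>0$, and put $\tau_i=|\nabla(\zeta_i-z_i)|$. Suppose that*
$$\Psi=\max_i(\zeta_i-\Delta_i)^+\in V,\qquad(\zeta_i-\Psi)^+\in V(U_i)\ \text{ for all }i.\tag{3.1}$$
*Then $Y=P\Psi$ satisfies, for any $k>0$,*
$$\mathcal G(\min(Y,k))\le C\sum_i\frac k{\Delta_i}\int_{\{\zeta_i>0\}}\left[(g+|\nabla Y|)^{s-q}\tau_i^q+\tau_i^s\right].\tag{3.2}$$

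*Proof.* Since $Y\ge\Psi$, we have $\psi_i=(\zeta_i-Y)^+\in V(U_i)$. With $\Lambda=\max(1,k/\min_i\Delta_i)$,
$$\min(Y,k)\le\sum_i\frac k{\Delta_i}\psi_i+\Lambda(Y-\Psi).$$
This is clear where $\Psi=0$. Where $\Psi=\zeta_i-\Delta_i$, it follows from $\psi_i\ge\Delta_i-(Y-\Psi)$. Applying the positive functional $\mathcal BY$ and using (2.11), we get
$$\mathcal G(\min(Y,k))\le\sum_i\frac k{\Delta_i}\langle\mathcal BY,\psi_i\rangle.$$
Since $z_i$ is a subsolution in $U_i$,
$$\langle\mathcal BY,\psi_i\rangle\le\langle\mathcal BY-\mathcal Bz_i,\psi_i\rangle\le\int_{\{\zeta_i>Y\}}\left[\tau_i|B(\nabla z_i)-B(\nabla Y)|-\Gamma(\nabla z_i,\nabla Y)\right].$$
Now (2.6) and $Y\ge0$ give (3.2). □

The subsolutions will come from blocks of successive sweeps. For $n\ge0$, $N\ge1$ and $\varepsilon>0$, let
$$Z=\max_{1\le l\le N}(y^{n+l}+l\varepsilon),\qquad Z_j=\max_{1\le l\le N}(y_j^{n+l-1}+l\varepsilon).\tag{3.3}$$
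By Lemma 2.2(ii), $Z_j$ is a subsolution in $D_j$. By (2.12),
$$y^{n+N}+N\varepsilon\le Z\le Z_j\le\max(y^n,Z)+\varepsilon,\qquad Z_j\le y^n+N\varepsilon.\tag{3.4}$$
Thus, where $Z\ge y^n$, the functions $Z_j$ differ from one another by at most $\varepsilon$, however large the individual corrections are.

In the next proof we pass from truncations to a weak type estimate, as in the theory of equations with integrable data [5].

**Lemma 3.2.** *If $N\ge1$ is an integer and $\|y^n\|_{0,s}\le\lambda\le N/L$, then*
$$\|y^{n+4N}\|_{0,s}^p\le CQ,\qquad\text{where }Q=N^{1-q}(L\lambda)^q+2^{-N}|y^n|_{1,s}^q.\tag{3.5}$$

*Proof.* *Step 1.* We construct the data for Lemma 3.1. Fix $k>0$ and write $k_\nu=2^\nu k$. Starting from $n_N=n$, define for $\nu=N,\dots,1$
$$N_\nu=1+\lceil N/\nu^2\rceil,\qquad n_{\nu-1}=n_\nu+N_\nu,\qquad\varepsilon_\nu=k_{\nu-1}/N_\nu.$$
Then $N_\nu\ge2$ and $n_0\le n+4N$. Let $Z^\nu,Z_j^\nu$ be the functions (3.3) with parameters $n_\nu,N_\nu,\varepsilon_\nu$. For each pair $(\nu,j)$ we take
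$$z_{\nu j}=Z_j^\nu-k_\nu,\qquad\zeta_{\nu j}=z_{\nu j}+\varepsilon_\nu(2\phi_j-1),\qquad\Delta_{\nu j}=\varepsilon_\nu,\qquad U_{\nu j}=D_j.$$
We add one more index, with $z_*=0$, $\zeta_*=y^n$, $\Delta_*=k_N$ and $U_*=\Omega$.

The last inequality in (3.4) gives
$$\zeta_{\nu j}\le y^n-k_{\nu-1}+\varepsilon_\nu\le y^n-k_\nu/4.\tag{3.6}$$
Hence $0\le\Psi\le y^n$, and all the functions in (3.1) belong to $V$. Also $Y=P\Psi\le y^n$, so $Y$ satisfies (2.13).

At each point some $\phi_j$ equals $1$, and therefore
$$\Psi\ge Z^\nu-k_\nu\ge y^{n_{\nu-1}}-k_{\nu-1},\qquad\nu=1,\dots,N.\tag{3.7}$$
The additional index gives $\Psi\ge y^{n_N}-k_N$. From these inequalities and (3.4) we obtain $z_{\nu j}\le\Psi+\varepsilon_\nu$, that is, $\zeta_{\nu j}-\Psi\le2\varepsilon_\nu\phi_j$. Thus (3.1) holds.

*Step 2.* We estimate the right side of (3.2). By (3.6), the sets $\{\zeta_{\nu j}>0\}$ lie in $\{y^n>k_\nu/4\}$, whose measure is at most $(4\lambda/k_\nu)^s$. Moreover, $\tau_{\nu j}\le2\varepsilon_\nu L$, and $\tau_{\nu j}=0$ outside $D_j$. By the bounded overlap of the $D_j$, Hölder's inequality and (2.13), the terms with a given $\nu$ contribute at most
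$$\frac{Ck}{\varepsilon_\nu}\left[\Big(\frac{\varepsilon_\nu L\lambda}{k_\nu}\Big)^q+\Big(\frac{\varepsilon_\nu L\lambda}{k_\nu}\Big)^s\right]\le C2^{-\nu}\left[N_\nu^{1-q}(L\lambda)^q+N_\nu^{1-s}(L\lambda)^s\right].$$
Since $N_\nu\ge N/\nu^2$ and $L\lambda\le N$, this is at most $C2^{-\nu}\nu^{2(s-1)}N^{1-q}(L\lambda)^q$. The additional index contributes at most $C2^{-N}|y^n|_{1,s}^q$. Summing, we find $\mathcal G(\min(Y,k))\le CQ$. Since also $\mathcal G(\min(Y,k))\le C$, (2.8) gives
$$|\min(Y,k)|_{1,s}\le CQ^{1/p}.$$

*Step 3.* Fix $\rho>s$ such that $V$ embeds in $L^\rho(\Omega)$. By (3.7) with $\nu=1$, we have $Y\ge y^{n+4N}-k$. Hence
$$k\,|\{y^{n+4N}>2k\}|^{1/\rho}\le\|\min(Y,k)\|_{0,\rho}\le CQ^{1/p}.$$
This holds for every $k>0$. As $\rho>s$ and $|\Omega|<\infty$, integration of the distribution function proves (3.5). □

We put $\theta=(p-q)/(q-1)$ and
$$\mathcal R_n=\begin{cases}\exp(-c\,\delta^2n)&\text{if }p=q,\\[2pt]\big(1+\delta^{q/(q-1)}n\big)^{-\frac{q-1}{p-q}}&\text{if }p>q.\end{cases}\tag{3.8}$$

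**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $u$ solve (2.1), and let $u^t$ be produced by Algorithm 2.1 from any $u^0\in K$. Then*
$$\|u^t-u\|_{0,s}\le C\,\mathcal R_n\quad\text{for all }n\ge0\text{ and }t\ge t_n.\tag{3.9}$$
*The constants $C,c$ are independent of $\delta$, of the sets $\omega_t$ and of the lengths of the sweeps.*

*Proof.* By (2.13) we can fix a constant $\lambda_0\ge\max(1,\|y^0\|_{0,s})$. We claim that there is a constant $C_1$ such that, for $0<\lambda\le\lambda_0$,
$$\|y^n\|_{0,s}\le\lambda,\quad N\ge C_1L^{q'}\lambda^{-\theta}\quad\Longrightarrow\quad\|y^{n+1+4N}\|_{0,s}\le\lambda/2.\tag{3.10}$$
If $C_1\ge\lambda_0^{1+\theta}$, then $N\ge L\lambda$, and Lemma 3.2 applies with $n+1$ in place of $n$. The first term of $Q$ is at most $C_1^{1-q}\lambda^p$. If $p>q$, the second term is at most $CN^{-p/\theta}\le CC_1^{-p/\theta}\lambda^p$.

If $p=q$, then $p=q=s=2$. Testing the equation for $y_j^n$ with $\phi_j^2y_j^n$ gives
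$$\|\phi_j\nabla y_j^n\|_{0,2}\le CL\|y^n\|_{L^2(D_j)}.$$
Thus $v=\sum_j\phi_jy_j^n$ satisfies $|v|_{1,2}\le CL\lambda$. Since $y^{n+1}$ is a supersolution and $y^{n+1}\le v$,
$$\alpha|y^{n+1}|_{1,2}^2\le\langle\mathcal By^{n+1},v\rangle\le\beta|y^{n+1}|_{1,2}|v|_{1,2}.$$
The second term of $Q$ is therefore at most $C2^{-N}(L\lambda)^2\le CC_1^{-1}\lambda^2$. In both cases (3.10) holds for $C_1$ large enough.

We apply (3.10) successively with $\lambda=2^{-l}\lambda_0$, $l=0,1,\dots$. It follows that
$$\|y^n\|_{0,s}\le2^{-i}\lambda_0\quad\text{whenever}\quad n\ge CL^{q'}\sum_{l<i}2^{l\theta}.$$
The sum equals $i$ if $\theta=0$, and is at most $C2^{i\theta}$ otherwise. Hence $\|y^n\|_{0,s}\le C\mathcal R_n$, and (2.14) gives (3.9). □

## 4 Error estimates in stronger norms

### 4.1 The maximum norm

We now combine Lemma 3.1 with the level set iteration of De Giorgi and Stampacchia.

**Theorem 4.1.** *In addition to Assumptions 2.1 and 2.2, suppose that $|u^0-u|\le M_0$ for a constant $M_0>0$, and that*
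$$|\nabla u|\in L^r(\Omega)\quad\text{for some finite }r\ge s\text{ with }r>d\,\frac{p-q}p.\tag{4.1}$$
*Then*
$$\|u^t-u\|_{0,\infty}\le C\,\mathcal R_n\quad\text{for all }n\ge0\text{ and }t\ge t_n,\tag{4.2}$$
*where $C,c$ may also depend on $M_0$, $r$ and $\|\nabla u\|_{0,r}$.*

*Proof.* Constants are supersolutions, so $y^0\le M_0$. Suppose that $y^n\le M$ with $0<M\le M_0$. Take an integer $N\ge1$ such that
$$\kappa=N^{1-q}(LM)^q\le1.$$

*Step 1.* Let $Z,Z_j$ be given by (3.3) with $\varepsilon=M/N$, and put
$$z_j=Z_j-M,\qquad w=\max_j\left[z_j-2\varepsilon(1-\phi_j)\right],\qquad S_k=\{w>k\}.$$
We have $w\ge Z-M$. Together with (3.4), this gives
$$0\le y^{n+N}\le w\le y^n,\qquad z_j\le w+\varepsilon.$$

For $0\le k<h\le M$, let $X=M/(h-k)$, and take in Lemma 3.1
$$U_j=D_j,\qquad\Delta_j=\Delta=\min(h-k,\varepsilon),\qquad\zeta_j=z_j-2\varepsilon(1-\phi_j)-h+\Delta.$$
Then $\Psi=(w-h)^+$, $\zeta_j\le w-k$ and $\zeta_j-\Psi\le2\varepsilon\phi_j$. Thus (3.1) holds, and $Y=P\Psi\le M$. We also have $\varepsilon L\le1$ and $M(\varepsilon L)^q/\Delta\le X\kappa$. Using (3.2) at the level $M$, and then (2.7), we get
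$$\mathcal G(Y)\le CX\kappa\int_{S_k}\left[g^{s-q}+\Gamma(\nabla Y)^{1-q/s}\right].$$
Since $\kappa\le1\le X$ and $g\ge1$, the inequalities of Young and Hölder yield
$$\mathcal G(Y)\le CX^{s/q}\kappa\int_{S_k}g^{s-q}\le CX^{s/q}\kappa\,|S_k|^{1-(s-q)/r}.\tag{4.3}$$

*Step 2.* Define $\sigma\ge s$ by $\frac1\sigma=\frac1p+\frac{p-s}{pr}$. By (4.1) and $r>s-q$, we can choose $\vartheta$ with
$$\frac{p-q}{pr}<\vartheta<\min\Big(\frac1d,\frac1\sigma\Big),\qquad\text{and we put }\chi=\vartheta-\frac{p-q}{pr}>0.$$
We use two facts about $Iv(x)=\int_\Omega|x-x'|^{1-d}v(x')\,dx'$, given in [8, Lemmas 7.12 and 7.14]. First, $|v|\le CI|\nabla v|$ for $v\in W_0^{1,1}(\Omega)$. Second, $I$ is bounded from $L^{\rho_1}(\Omega)$ to $L^{\rho_2}(\Omega)$ if $0\le1/\rho_1-1/\rho_2<1/d$.

By (2.7), $|\nabla Y|\le v_1+v_2$, where $v_1,v_2\ge0$ satisfy $\|v_1\|_{0,s}\le C\mathcal G(Y)^{1/s}$ and $\|v_2\|_{0,\sigma}\le C\mathcal G(Y)^{1/p}$. Consequently,
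$$\int_\Omega(w-h)^+\le\int_{S_k}Y\le C\left[|S_k|^{1-\frac1s+\vartheta}\mathcal G(Y)^{\frac1s}+|S_k|^{1-\frac1\sigma+\vartheta}\mathcal G(Y)^{\frac1p}\right].$$
After inserting (4.3), the two exponents of $|S_k|$ are $1+\vartheta-\frac{s-q}{sr}\ge1+\chi$ and $1+\chi$. Therefore
$$\int_\Omega(w-h)^+\le CX\kappa^{1/p}|S_k|^{1+\chi}.\tag{4.4}$$

*Step 3.* Let $k_i=(1-2^{-i})M/2$ and $\mu_i=|S_{k_i}|$. With $k=k_i$ and $h=(k_i+k_{i+1})/2$, inequality (4.4) gives
$$\mu_{i+1}\le C_2\,4^i\,\frac{\kappa^{1/p}}M\,\mu_i^{1+\chi}.$$
If $C_2|\Omega|^\chi\kappa^{1/p}\le4^{-1/\chi}M$, then $\mu_i\le4^{-i/\chi}|\Omega|$ by induction, and so $y^{n+N}\le w\le M/2$.

Since $M\le M_0$, both conditions on $\kappa$ hold when $N\ge C_1L^{q'}M^{-\theta}$ with a suitable constant $C_1$. This is the analogue of (3.10) in $L^\infty$, and we conclude as in Theorem 3.1. □

**Remark 4.1.** The initial error is bounded whenever $b-a$ is bounded or $s>d$. For operators of $s$-Laplace type, (4.1) holds with $r=s$ if $2d/(d+2)<s\le2$, or if $s\ge2$ and $d\le7$. In particular, it imposes no condition when $d\le2$, or when $d=3$ and $s>6/5$.

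### 4.2 The norm of the space $V$

Here we need a pointwise form of the classical angle-boundedness condition.

**Assumption 4.1.** *There is $\beta_1\ge1$ such that, for a.e. $x$ and all $\xi,\xi',\eta\in\mathbf R^d$,*
$$(A(\xi)-A(\eta))\cdot(\xi'-\eta)\le\tfrac12G(\xi,\eta)+\beta_1G(\xi',\eta).$$

Every field of $s$-Laplace type satisfies this assumption. If $|\xi'-\eta|\le\varepsilon|\xi-\eta|$ for a small fixed $\varepsilon$, then (2.4) bounds the left side by $\frac12G(\xi,\eta)$. Otherwise it is bounded by a multiple of $G(\xi',\eta)$, because $\tau\mapsto(|\eta|+\tau)^{s-2}\tau$ is increasing and doubling, uniformly in $\eta$.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and suppose that no sweep has more than $m$ steps. Then, for $n\ge1$,*
$$|u^{t_n}-u|_{1,s}^p+\langle Tu^{t_n},u^{t_n}-u\rangle\le C'\mathcal R_n^q,\tag{4.5}$$
*where $C'$ may also depend on $m$, $\delta$ and $\beta_1$. If $T=F'$, the same bound holds for $F(u^{t_n})-F(u)$.*

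*Proof.* By (2.14), $|e^t|\le W=y^{n-1}+\tilde y^{n-1}$ for $t\ge t_{n-1}$. The proof of Theorem 3.1 gives $\|W\|_{0,s}\le C\mathcal R_n$.

If $\phi\ge0$ is bounded and Lipschitz continuous, then $u+\varepsilon\phi e^t\in K$ for small $\varepsilon>0$, and hence
$$\langle Tu,\phi e^t\rangle\ge0.\tag{4.6}$$
We put
$$\mathcal E_j(t)=\int_\Omega\phi_j^s\,\Gamma(\nabla e^t)+\langle Tu,\phi_j^se^t\rangle,\qquad\mathcal I_j=\int_{D_j}\left[g^{s-q}(LW)^q+(LW)^s\right].$$

Let $t_{n-1}<t\le t_n$. The function $u^t-\phi_j^s(e^t-v)$ belongs to $K_t$ for $v=e^{t-1}$, and also for $v=0$ if $D_j\subset\omega_t$. In either case (2.5) gives
$$\mathcal E_j(t)\le\int_\Omega\phi_j^sB(\nabla e^t)\cdot\nabla v+\langle Tu,\phi_j^sv\rangle+2sL\int_\Omega\phi_j^{s-1}W|B(\nabla e^t)|.$$
By (2.6), used with $\eta=0$ and $\tau=2sLW/\phi_j$ where $\phi_j>0$, the last term is at most $\frac14\mathcal E_j(t)+C\mathcal I_j$.

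The choice $v=0$ now shows that $\mathcal E_j(t)\le C\mathcal I_j$ at some step of the sweep. The choice $v=e^{t-1}$ and Assumption 4.1 give, at every step,
$$\mathcal E_j(t)\le4\beta_1\mathcal E_j(t-1)+C\mathcal I_j.$$
Hence $\mathcal E_j(t_n)\le C(4\beta_1)^m\mathcal I_j$. Using (4.6) with $\phi=\sum_j\phi_j^s-1$, we obtain
$$\mathcal G(e^{t_n})\le\langle Tu^{t_n},e^{t_n}\rangle\le\sum_j\mathcal E_j(t_n)\le C'\left(\|W\|_{0,s}^q+\|W\|_{0,s}^s\right)\le C'\mathcal R_n^q.$$
Together with (2.8), this proves (4.5). The last assertion follows from the convexity of $F$. □

## 5 Examples

We first give a class of operators which in general have no potential. Let $\Sigma(x)$ be a bounded measurable field of skew-symmetric matrices, let $\sigma_0$ be the essential supremum of their operator norms, and take
$$A(x,\xi)=|\xi|^{s-2}(\xi+\Sigma(x)\xi).$$
If $h_1$ and $h_2$ are the components of $h$ parallel and orthogonal to $\xi\ne0$, then
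$$h\cdot D_\xi A\,h\ge|\xi|^{s-2}\left[(s-1)|h_1|^2+|h_2|^2-|s-2|\,\sigma_0|h_1||h_2|\right].$$
If $|s-2|\sigma_0<2\sqrt{s-1}$, the bracket is positive definite, and integration along segments gives (2.4). Thus Assumptions 2.1 and 4.1 hold. For $\Sigma=0$ and $d=2$ we recover the nonlinear membrane of [2, Section 6], before discretization. With bounded obstacles, its error in the maximum norm is $O(n^{-1})$ for both $s=3/2$ and $s=3$.

In the remaining examples $\Omega=(-2,2)$, there are no obstacles, and $\omega_t$ is $(-2,1)$ for odd $t$ and $(-1,2)$ for even $t$. Assumption 2.2 holds with $\delta=1$ and $t_n=2n$.

**Proposition 5.1.** *For any $s,p,q$ allowed in Assumption 2.1 with $p>q$, there is a problem satisfying that assumption, with Lipschitz continuous $u$ and $u^0$, such that*
$$\|u^t-u\|_{0,1}\ge c\,t^{-\frac{q-1}{p-q}}\quad\text{for all }t\ge1.$$
*If $p=\max(s,2)$ and $q=\min(s,2)$, the operator can be taken to be the $s$-Laplacian. Hence the exponent in (3.9) and (4.2) cannot be improved.*

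*Proof.* In the general case take $f=0$, $u=0$ and
$$A(x,\xi)=(1+|\xi|)^{s-\rho(x)}|\xi|^{\rho(x)-2}\xi,$$
where $\rho=q$ on $(-1,1)$ and $\rho=p$ elsewhere. This function is increasing in $\xi$, and $|A(\xi)-A(\eta)|$ is comparable to $R^{s-\rho}(|\xi|+|\eta|)^{\rho-2}|\xi-\eta|$. The latter lies between $R^{s-p}|\xi-\eta|^{p-1}$ and $R^{s-q}|\xi-\eta|^{q-1}$, which in one dimension gives (2.2).

For the $s$-Laplacian, take $u=(1-|x|)^+$ if $s>2$ and $u=\min(1,2-|x|)$ if $s<2$, with $f=-(|u'|^{s-2}u')'$.

In all cases $B(-x,-\xi)=-B(x,\xi)$, and $B$ does not depend on $x$ between consecutive integers. Moreover, for $0\le\xi\le1$,
$$B(x,\xi)\le C\xi^{p-1}\ \text{ on }(-2,-1),\qquad B(x,\xi)\ge c\,\xi^{q-1}\ \text{ on }(-1,1).$$

Let $e^0=2-|x|$ and $\lambda_t=e^t((-1)^t)$, so that $\lambda_0=1$. By symmetry it suffices to examine an odd step with $0<\lambda_{t-1}\le1$. On $(-2,1)$ the flux $B(x,(e^t)')$ is constant, while $e^t(-2)=0$ and $e^t(1)=\lambda_{t-1}$. Thus $e^t$ is increasing and piecewise linear there, with slopes at most $1$.

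Its slope on $(-2,-1)$ is $\lambda_t>0$, so the flux is at most $C\lambda_t^{p-1}$. Its slopes on $(-1,1)$ are then at most $C\lambda_t^{(p-1)/(q-1)}$. Therefore
$$0<\lambda_{t-1}-\lambda_t\le C\lambda_t^{1+\theta},\qquad\lambda_t^{-\theta}-\lambda_{t-1}^{-\theta}\le\theta\lambda_t^{-1-\theta}(\lambda_{t-1}-\lambda_t)\le C.$$
It follows that $\|e^t\|_{0,1}\ge\lambda_t/2\ge\frac12(1+Ct)^{-1/\theta}$. □

**Remark 5.1.** The restriction to scalar problems cannot be dropped. Identify $\mathbf R^2$ with $\mathbf C$, and take $f=0$ and $A(x,\xi)=\xi/\rho(x)$, where $\rho=1+3\mathrm i$ for $|x|>1$ and $\rho=(1-3\mathrm i)/2$ for $|x|<1$. Since $\operatorname{Re}(1/\rho)>0$, the operator is linear, bounded and strongly monotone on $[W_0^{1,2}(\Omega)]^2$.

If $\Phi$ is the constant flux at an odd step, then $\lambda_t=(1+3\mathrm i)\Phi$ and $\lambda_{t-1}=2\Phi$. The even steps are symmetric. Starting from $e^0=2-|x|$, we get $|\lambda_t|=(\sqrt{10}/2)^t$, and the method diverges.
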